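\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\nr}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\Rsp}{\mathbb{R}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Class}{\mathcal{C}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Kant}{\mathcal{K}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Tay}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
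\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\title{Sharp Convergence Rates for Semi-discrete Entropic\\ Optimal Transport with a Typical Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence rates for the dual potentials of semi-discrete entropic optimal transport are about $\eps^{1+\alpha}$ in every dimension $d$, where $\eps$ is the regularization parameter and $\alpha$ the H\"older exponent of the source density. We show that for a typical target the dimension acts as additional smoothness. For any finite set of points, almost every rotation of this set and almost every choice of weights, the potentials have an expansion in powers of $\eps$ to any order below $\alpha+\frac{d+1}{2}$, and the transport cost has one to a further order. For $d\geq3$ the potentials thus converge at rate $\eps^2$ with no continuity assumption on the density. If the weights are prescribed, the points are in general position and $\alpha\leq\frac12$, the threshold becomes $\alpha+\frac d2$. Both exponents are optimal.
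\end{abstract}

\section{INTRODUCTION}

Entropic regularization is the most common way to approximate optimal transport in statistics and machine learning \citep{Cut}. Given compactly supported probability measures $\rho,\mu$ on $\Rsp^d$ and $\eps\geq0$, one solves
\begin{equation}
\label{eq:primal}
\min_{\pi\in\Pi(\rho,\mu)}\int\nr{x-y}^2\dd\pi(x,y)+\eps\,\KL(\pi|\rho\otimes\mu), \tag{$\mathrm P_\eps$}
\end{equation}
where the minimum runs over couplings and $\KL$ is the relative entropy. We write $\Wass_{2,\eps}^2$ for the value of the first term at a minimizer, so that $\Wass_{2,0}=\Wass_2$ is the Wasserstein distance. The speed of convergence as $\eps\to0$ depends on the marginals. It is exponential between finitely supported measures \citep{CSM,Weed}, and it is linear for the cost between regular densities \citep{CT,MS}.

In the semi-discrete setting $\rho$ has a density, $\mu$ has $N$ atoms, and the dual solution is a vector $\psi^\eps\in\Rsp^N$. For a positive continuous density, \citet{ANS} proved that $\psi^\eps=\psi^0+o(\eps)$ and $\Wass_{2,\eps}^2=\Wass_2^2+c_2\eps^2+o(\eps^2)$. For an $\alpha$-H\"older density, \citet{Del} obtained the non-asymptotic bounds
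\begin{equation}
\label{eq:known}
\Vert\dot\psi^\eps\Vert\lesssim\eps^{\alpha'},\qquad \nr{\psi^\eps-\psi^0}\lesssim\eps^{1+\alpha'},\qquad \abs{\Wass_{2,\eps}^2-\Wass_2^2-c_2\eps^2}\lesssim\eps^{2+\alpha'}
\end{equation}
for all $\alpha'\in(0,\alpha)$. He also gave an example showing that the last exponent cannot exceed $2+\alpha$, so that the cost may have no third order term. For Lipschitz densities, \citet{SGK} sharpened the second bound to $\eps^2\log^3(1/\eps)$. \citet{NOP} extended the rate $o(\eps)$ to other cost functions, again for H\"older densities. Estimates of this kind are relevant to the stability of transport maps \citep{DNP} and to algorithms that decrease $\eps$ along the iterations \citep{GGVW}.

None of these exponents depends on $d$. The tightness example of \citet{Del} is one-dimensional, and so are his experiments, in which the rates \eqref{eq:known} are observed even with randomly chosen target points. This suggests the following question. \emph{For a fixed source in dimension $d\geq2$, which rates hold for a typical target?}

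We show that the exponent $\alpha$ is then replaced by $\alpha+\frac{d-1}2$. For instance, in dimension $d\geq3$ a density that is only bounded above and below gives $\nr{\psi^\eps-\psi^0}\lesssim\eps^2$ for almost every target, whereas the worst target may give no better than $\eps$. In dimension $d\geq4$, the third order term of the cost exists for almost every target. The table lists the thresholds below which $\psi^\eps$ has an expansion with remainder $O(\eps^r)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Target points & Weights & Threshold for $r$ & \\
\hline
all & all & $\alpha+1$ & \citet{Del}\\
almost all & all & $\min(\alpha,\frac12)+\frac d2$ & Theorem \ref{th:all-weights}, optimal for $\alpha\leq\frac12$\\
almost all & almost all & $\alpha+\frac{d+1}2$ & Theorem \ref{th:main}, optimal\\
\hline
\end{tabular}
\end{center}

The reason is that $\psi^\eps$ depends on $\rho$ only through the masses of the Laguerre cells, and these masses are much smoother than $\rho$ when the facets point in typical directions. For $N=2$ this is the classical smoothness of almost every projection of a measure \citep{Kau,Fal,PS}. For general $N$, our two exponents correspond to the $L^1$ and $L^2$ average decay of the Fourier transform of a polyhedron, studied by \citet{BCT}. We adapt these averaging arguments to cells that change shape with the potential and that meet the boundary of the domain. To our knowledge they have not been used before to study semi-discrete transport.

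Section \ref{sec:results} states the results. Section \ref{sec:reduction} reduces them to regularity estimates for the cell masses, which are proven in Section \ref{sec:regularity}. Section \ref{sec:extremal} constructs sources for which the exponents are attained.

\section{CONVERGENCE BOUNDS FOR TYPICAL TARGETS}
\label{sec:results}

\subsection{Setting}

Throughout, $d\geq2$ and $N\geq2$. A \emph{target} is a measure $\sum_i\mu_i\delta_{y_i}$, where $\Y=(y_1,\dots,y_N)$ is a family of distinct points of $\Rsp^d$ and $\mu$ lies in the open simplex $\Sigma_N$. We equip $\Sigma_N$ with the $(N-1)$-dimensional Lebesgue measure and $\SO(d)$ with the Haar measure. We say that $\Y$ is in \emph{general position} if any $d+1$ or fewer of its points are affinely independent.

For $\psi\in\Rsp^N$ put $f_i(x)=\sca{x}{y_i}-\psi_i$. Kantorovich's functionals are
$$\Kant^\eps(\psi)=\int\eps\log\Big(\sum_ie^{f_i/\eps}\Big)\dd\rho\quad(\eps>0),\qquad \Kant^0(\psi)=\int\max_if_i\,\dd\rho,$$
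and the \emph{potential} $\psi^\eps$ is the solution of
\begin{equation}
\label{eq:dual}
\min_{\psi\in\one^\perp}\Kant^\eps(\psi)+\sca{\psi}{\mu}, \tag{$\mathrm D_\eps$}
\end{equation}
where $\one=(1,\dots,1)$. We recall some standard facts \citep[Sections 2 and 3]{Del}. The objective is convex and coercive on $\one^\perp$. For $\eps>0$ its Hessian is positive definite there, so $\psi^\eps$ is unique and smooth in $\eps$. The solution of $(\mathrm P_{2\eps})$ sends to $y_i$ the fraction $\pi^\eps_x(\psi^\eps)_i$ of the mass at $x$, where
$$\pi_x^\eps(\psi)_i=\frac{e^{f_i(x)/\eps}}{\sum_je^{f_j(x)/\eps}}.$$
The Laguerre cells, their masses and their regularized masses are
$$\Lag_i(\psi)=\{x\in\Rsp^d: f_i(x)=\max_jf_j(x)\},\quad G(\psi)=\big(\rho(\Lag_i(\psi))\big)_i,\quad G^\eps(\psi)=\int\pi^\eps_x(\psi)\,\dd\rho(x).$$
One has $G^\eps=-\nabla\Kant^\eps$. The identity $G=-\nabla\Kant^0$ holds for almost every $\psi$, hence everywhere if $G$ is continuous.

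\begin{assumption}
\label{as:source}
The set $\X\subset\Rsp^d$ is compact and convex. The source $\rho$ has a density that vanishes outside $\X$, satisfies $0<m_\rho\leq\rho\leq M_\rho<\infty$ on $\X$, and is $\alpha$-H\"older on $\X$ for some $\alpha\in[0,1]$.
\end{assumption}

This is the assumption of \citet{Del}, except that we allow $\alpha=0$, in which case the density is only required to be measurable. It ensures that $\psi^0$ is unique. It also makes $G$ Lipschitz, because changing $\psi$ by $h$ only modifies the cells within slabs of width $O(\nr h)$.

\subsection{Non-asymptotic Expansions of Potentials and Costs}

\begin{definition}
Let $r>1$. A target has \emph{order} $r$ if there are $a_k\in\one^\perp$ and $c_k\in\Rsp$ such that, for all $\eps\in(0,1]$,
\begin{gather*}
\Big\Vert\psi^\eps-\psi^0-\sum_{2\leq k<r}a_k\eps^k\Big\Vert\lesssim\eps^r,\qquad
\Big\Vert\dot\psi^\eps-\sum_{2\leq k<r}ka_k\eps^{k-1}\Big\Vert\lesssim\eps^{r-1},\\
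\Big|\Wass_{2,\eps}^2-\Wass_2^2-\sum_{2\leq k<r+1}c_k\eps^k\Big|\lesssim\eps^{r+1}.
\end{gather*}
Here $\dot\psi^\eps=\partial_\eps\psi^\eps$, and the hidden constants depend on $r$, the source and the target.
\end{definition}

The bounds \eqref{eq:known} say that every target has every order $r\in(1,1+\alpha)$. Our main result is the following.

\begin{theorem}
\label{th:main}
Let $\rho$ satisfy Assumption \ref{as:source} and let $\Y$ be arbitrary. For almost every $R\in\SO(d)$ and almost every $\mu\in\Sigma_N$, the target $\sum_i\mu_i\delta_{Ry_i}$ has order $\frac{d+1}2$, and it has order $r$ whenever
$$1<r<\alpha+\frac{d+1}2.$$
\end{theorem}

By Fubini's theorem, the conclusion also holds without any rotation for Lebesgue-almost every $\Y$. The next corollary records what this gives when no regularity is assumed. We write $T_\eps(x)=\sum_i\pi_x^\eps(\psi^\eps)_iRy_i$ for the entropic map to the rotated target and $T_0$ for the optimal map.

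\begin{corollary}
\label{cor:rough}
Let $\rho$ satisfy Assumption \ref{as:source} with $\alpha=0$, let $\Y$ be arbitrary and let $\varphi:\X\to\Rsp^d$ be bounded and measurable. Set $r=\frac32$ if $d=2$ and $r=2$ if $d\geq3$. For almost every $R$ and $\mu$, and all $\eps\in(0,1]$,
$$\Vert\dot\psi^\eps\Vert\lesssim\eps^{r-1},\qquad\nr{\psi^\eps-\psi^0}\lesssim\eps^r,\qquad\abs{\int\sca{\varphi}{T_\eps-T_0}\dd\rho}\lesssim\eps^r.$$
\end{corollary}

For comparison, \citet{SGK} bound the last quantity, for every target and a Lipschitz density, by $\eps$ when $\varphi$ is bounded and by $\eps^2\log^3(1/\eps)$ when $\varphi$ is Lipschitz.

Theorem \ref{th:main} says nothing about a given weight vector, such as the uniform weights of an empirical measure. The next result treats all weights at once.

\begin{theorem}
\label{th:all-weights}
Let $\rho$ satisfy Assumption \ref{as:source} and let $\Y$ be in general position. For almost every $R\in\SO(d)$ and every $r$ with
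$$1<r<\min\Big(\alpha,\frac12\Big)+\frac d2,$$
the functional $\Kant^0$ of the points $R\Y$ is of class $\Class^{1+r}$ on $\Rsp^N$, and the target $\sum_i\mu_i\delta_{Ry_i}$ has order $r$ for every $\mu\in\Sigma_N$.
\end{theorem}

In particular, this applies almost surely to the empirical measure of a sample drawn from any density. The three results above are proven in Section \ref{app:main} of the Appendix.

\begin{remark}[Exceptional targets]
Exceptional targets exist in every dimension. Let $\X=[-1,1]^d$, and let $\rho$ be constant on $\{x_1<0\}$ and on $\{x_1>0\}$, with respective masses $a\neq b$. For the target $a\delta_0+b\delta_{e_1}$ one has $\psi^0=0$ and $G_2^\eps(0)-b\sim(a-b)\eps\log2$. The maps $G^\eps$ are uniformly Lipschitz by \eqref{eq:gumbel} below, so $\nr{\psi^\eps-\psi^0}\gtrsim\eps$. Our constants therefore cannot be uniform in the target, and we do not make them explicit.
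\end{remark}

\begin{remark}[$\eps$-scaling]
An $\eps$-scaling method computes $\psi^\eps,\psi^{\eps/2},\psi^{\eps/4},\dots$ in turn. These vectors can be combined by Richardson extrapolation, which \citet{CRLVP} used for the entropic cost. Set
$$\psi^\eps_{[1]}=\psi^\eps,\qquad\psi_{[k]}^\eps=\frac{2^k\psi_{[k-1]}^{\eps/2}-\psi_{[k-1]}^\eps}{2^k-1}\quad(k\geq2).$$
Step $k$ removes the term in $\eps^k$, so $\Vert\psi^\eps_{[\lceil r\rceil-1]}-\psi^0\Vert\lesssim\eps^r$ for a target of order $r$. For a typical target and any source satisfying Assumption \ref{as:source}, accuracy $\eta$ on $\psi^0$ thus only requires solving \eqref{eq:dual} down to $\eps\asymp\eta^{2/(d+1)}$.
\end{remark}

\begin{remark}[Newton's method]
The second order regularity of $\Kant^0$ is usually derived from H\"older or Sobolev regularity of the density \citep{KMT,GKL}. By Theorem \ref{th:all-weights}, none is needed for typical points when $d\geq3$. The Hessian at $\psi^0$ is positive definite on $\one^\perp$ by Theorem \ref{th:transfer}. Newton's method for $(\mathrm D_0)$ therefore converges locally with order $\min(r,2)$, and quadratically if $d\geq5$.
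\end{remark}

\subsection{Tightness and Singular Sources}

A function of $\eps\in(0,1]$ has an \emph{expansion of order $r$} if it differs from some polynomial by $O(\eps^r)$. The next theorem shows that both thresholds are optimal, for the potentials as well as for the cost.

\begin{theorem}
\label{th:tight}
Let $\alpha\in[0,1]$ and $\X=[-1,1]^d$.
\begin{enumerate}
\item[(i)] There is a source satisfying Assumption \ref{as:source} such that the following holds for every $N\geq2$, almost every $\Y$ and almost every $\mu$. For any $r>\alpha+\frac{d+1}2$, the potential $\psi^\eps$ has no expansion of order $r$, and $\Wass_{2,\eps}^2$ has none of order $r+1$.
\item[(ii)] Suppose that $\alpha\leq\frac12$ and $\alpha+\frac d2>1$. There is a source satisfying Assumption \ref{as:source} such that, for $N=2$, $\mu=(\frac12,\frac12)$ and almost every $\Y$, the same conclusion holds for any $r>\alpha+\frac d2$.
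\end{enumerate}
\end{theorem}

Finally, the dimension that matters is that of the source, which need not have a density.

\begin{theorem}
\label{th:singular}
Let $\rho$ be a compactly supported probability measure such that $\rho(B(x,\delta))\lesssim\delta^\beta$ for all balls, where $2<\beta\leq d$. Let $\Y$ be in general position. For almost every $R$ and $\mu$, the potential $\psi^0$ is unique and the target $\sum_i\mu_i\delta_{Ry_i}$ has every order $r\in(1,\frac{\beta+1}2)$.
\end{theorem}

For $d\geq3$ this covers all bounded densities with compact support, with no lower bound and no convexity or connectedness. It also covers the uniform measure on a compact submanifold of dimension $\beta\geq3$. Theorems \ref{th:tight} and \ref{th:singular} are proven in Sections \ref{app:tight} and \ref{app:main} of the Appendix respectively.

\paragraph{Notation.} We write $\hat\nu(\xi)=\int e^{-i\sca x\xi}\dd\nu(x)$, and $H^r$ denotes the $L^2$ Sobolev space. A function is $\Class^r$ if its derivatives of order $\lfloor r\rfloor$ are continuous and locally H\"older with exponent $r-\lfloor r\rfloor$. In any Euclidean space, $A_\lambda=\{\xi:\lambda\leq\nr\xi\leq2\lambda\}$. We apply Fubini's theorem to properties asserting that a polynomial approximation exists. They define Borel sets, because they become closed conditions on the data once the coefficients and the hidden constant are bounded.

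\section{FROM CELL MASSES TO POTENTIALS}
\label{sec:reduction}

We start from the Gumbel representation of the softmax. It comes from discrete choice theory \citep{McF}, and was used in semi-discrete transport by \citet{TSK}. Let $Z\in\Rsp^N$ have independent standard Gumbel coordinates, recentered to have mean zero. They have variance $\pi^2/6$, and the density $\kappa$ of $Z$ is a Schwartz function. Then $\Esp\max_i(f_i+\eps Z_i)=\eps\log\sum_ie^{f_i/\eps}$, and $\pi_x^\eps(\psi)_i$ is the probability that $x\in\Lag_i(\psi-\eps Z)$. Hence, if $G$ is continuous,
\begin{equation}
\label{eq:gumbel}
\Kant^\eps(\psi)=\Esp\,\Kant^0(\psi-\eps Z),\quad G^\eps(\psi)=\Esp\,G(\psi-\eps Z),\quad S^\eps(\psi):=\partial_\eps\Kant^\eps(\psi)=\Esp\sca Z{G(\psi-\eps Z)}.
\end{equation}

The cost can be recovered from $S^\eps$. Differentiating the definition of $\Kant^\eps$ gives $\Kant^\eps-\eps S^\eps=\int\sum_if_i\,\pi^\eps_x(\psi)_i\,\dd\rho$. Let $V(\eps)$ be the value of \eqref{eq:dual}. It is continuous on $[0,\infty)$, and $V'(\eps)=S^\eps(\psi^\eps)$ for $\eps>0$. So $V(\eps)-\eps V'(\eps)$ is the integral of $\sca xy$ against the solution of $(\mathrm P_{2\eps})$. By duality, $V(0)$ is the same integral for an optimal plan. Therefore
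\begin{equation}
\label{eq:cost}
\Wass_{2,2\eps}^2-\Wass_2^2=2\int_0^\eps\big(S^\eps(\psi^\eps)-S^\tau(\psi^\tau)\big)\dd\tau.
\end{equation}
For the lower bounds we also need the analogous quantity with a frozen potential, which is linear in $\rho$:
\begin{equation}
\label{eq:theta}
\Theta^\eps(\psi):=\frac1\eps\int_0^\eps\big(S^\eps(\psi)-S^\tau(\psi)\big)\dd\tau=\int\sum_i\frac{\max_jf_j-f_i}\eps\,\pi_x^\eps(\psi)_i\,\dd\rho.
\end{equation}

By \eqref{eq:gumbel}, regularizing amounts to mollifying $G$ at scale $\eps$. It is therefore enough for $G$ to have a Taylor expansion in the averaged sense of \citet{CZ}.

\begin{definition}
A locally integrable function $g$ on $\Rsp^n$ is \emph{$\Tay^r$ at $t$} if there is a polynomial $P$ of degree less than $r$ such that
\begin{equation}
\label{eq:taylor}
\int_{\nr h\leq\delta}\nr{g(t+h)-P(h)}\dd h\lesssim\delta^{n+r}\qquad\text{for all }\delta\in(0,1].
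\end{equation}
\end{definition}

This property is local, and it weakens as $r$ decreases. It is preserved by precomposition with a linear surjection, and it holds everywhere for $\Class^r$ functions. The polynomial $P$ is unique. If $g$ is bounded, \eqref{eq:taylor} extends to all $\delta>0$.

\begin{theorem}
\label{th:transfer}
Let $\rho$ be a compactly supported probability measure for which $G$ is continuous, let $\mu\in\Sigma_N$, and let $\psi^0$ solve $(\mathrm D_0)$. Suppose that $G$ is $\Tay^r$ at $\psi^0$ for some $r>1$, with polynomial $P$. Then $L=-\nabla P(0)$ is symmetric and positive semi-definite, and under Assumption \ref{as:source} it is positive definite on $\one^\perp$. Whenever $L$ is positive definite on $\one^\perp$:
\begin{enumerate}
\item[(a)] the target has order $r$, with $c_2=\frac{\pi^2}{24}\tr L$;
\item[(b)] the two functions $L\psi^\eps-G^\eps(\psi^0)$ and $\eps^{-1}(\Wass_{2,2\eps}^2-\Wass_2^2)-2\Theta^\eps(\psi^0)$ have expansions of order $r+\min(1,r-1)$.
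\end{enumerate}
\end{theorem}

The proof is given in Section \ref{app:transfer} of the Appendix. The regularity it requires is supplied by the next two theorems, where $G$ is computed with the points $R\Y$.

\begin{theorem}[Regularity at almost every potential]
\label{th:pointwise}
Let $\rho$ satisfy Assumption \ref{as:source}, let $\Y$ be arbitrary, and let $r=s+\frac{d+1}2$ with $s=0$ or $0<s<\alpha$. For almost every $R$, the map $G$ is $\Tay^r$ at almost every $\psi$. If $s=0$, the density $\rho$ may be replaced by any bounded measurable function on $\X$.
\end{theorem}

\begin{theorem}[Regularity at every potential]
\label{th:global}
Let $\Y$ be in general position, and let $\rho$ be a compactly supported probability measure such that, for some $\beta\in(0,2d]$,
\begin{equation}
\label{eq:decay}
\lambda^{-d}\int_{A_\lambda}\abs{\hat\rho}^2\lesssim\lambda^{-\beta}\qquad\text{for all }\lambda\geq1.
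\end{equation}
For almost every $R$, the map $G$ is $\Class^r$ for all $r\in(0,\frac\beta2)$. If $\beta\leq d$, it is moreover $\Tay^r$ at almost every $\psi$ for all $r\in(0,\frac{\beta+1}2)$.
\end{theorem}

\section{REGULARITY OF $\nabla\Kant^0$}
\label{sec:regularity}

In this section we prove Theorems \ref{th:pointwise} and \ref{th:global}. For a compactly supported finite signed measure $\nu$ and a matrix $U\in\Rsp^{d\times n}$ with columns $u_j$, set
$$m_{\nu,U}(t)=\nu\{x:\sca x{u_j}\leq t_j\text{ for all }j\},\qquad t\in\Rsp^n.$$
The mass of the $i$-th cell of the points $R\Y$ is $m_{\rho,RU}(t)$, where $n=N-1$, $u_j=y_j-y_i$ and $t_j=\psi_j-\psi_i$ for $j\neq i$. For a set of indices $J$, we write $U_J$ and $t_J$ for the corresponding columns and coordinates.

We take the Fourier transform in $t$, which avoids any discussion of the combinatorial type of the cell. Fix a bounded open set of values of $t$. Let $h$ be the product of $1_{[0,\infty)}$ with a smooth compactly supported function equal to $1$ on a large enough interval. On the fixed set, and for all $R$, the function $m_{\nu,RU}$ agrees with
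$$\tilde m_{\nu,RU}(t)=\int\prod_jh\big(t_j-\sca x{Ru_j}\big)\dd\nu(x).$$
The Fourier transform of this function is $\hat\nu(RU\omega)\prod_j\hat h(\omega_j)$. Since $h$ is integrable and has bounded variation,
\begin{equation}
\label{eq:fourier}
\big|\widehat{\tilde m_{\nu,RU}}(\omega)\big|\lesssim\abs{\hat\nu(RU\omega)}q(\omega),\qquad q(\omega)=\prod_j\frac1{1+\abs{\omega_j}}.
\end{equation}

\begin{proposition}
\label{prop:average}
Let $F:\Rsp^d\to[0,\infty)$ be bounded and Borel. For $p\in\{1,2\}$ and $\lambda\geq2$, put
$$I_p(\lambda)=\int_{\SO(d)}\int_{A_\lambda}F(RU\omega)\,q(\omega)^p\,\dd\omega\,\dd R.$$
\begin{enumerate}
\item[(a)] If $U$ is injective, then $I_2(\lambda)\lesssim\lambda^{-d-1}\int_{\lambda/C\leq\nr\xi\leq C\lambda}F$, where $C$ depends only on $U$.
\item[(b)] Suppose that any $\min(n,d)$ columns of $U$ are independent, and that for some $a\in(0,d]$ the mean of $F$ over $A_\tau$ is $O(\tau^{-a})$ for $\tau\geq1$. Then $I_p(\lambda)\lesssim\lambda^{1-p-a}(\log\lambda)^n$.
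\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar F(\tau)$ be the mean of $F$ over $A_\tau$, with $\bar F(0)=F(0)$, and let $A'=A_{\lambda/2}\cup A_\lambda$. For $\tau\in[1,2]$ we have $q(\tau\omega)\leq q(\omega)$. Replacing $\omega$ by $\tau\omega$ thus bounds the inner integral by $2^n\int_{A'}F(\tau RU\omega)q(\omega)^p\dd\omega$. We average over $\tau$ and $R$. Since $Rv$ is uniformly distributed on the sphere of radius $\nr v$,
$$I_p(\lambda)\lesssim\int_{A'}\bar F(\nr{U\omega})\,q(\omega)^p\,\dd\omega.$$
Moreover,
\begin{equation}
\label{eq:q}
\int_{A'}q\lesssim(\log\lambda)^n,\qquad\int_{A'}q^2\lesssim\lambda^{-1}.
\end{equation}
The second bound holds because every $\omega\in A'$ has a coordinate of size at least $\lambda/(2\sqrt n)$. If $U$ is injective, then $\nr{U\omega}\asymp\lambda$ on $A'$. This proves (a), and it proves (b) when $n\leq d$.

Suppose now that $n>d$ in (b), and note that $\bar F(\tau)\lesssim(1+\tau)^{-a}$. We split $A'$ according to the set $J$ of indices of the $d$ largest numbers $\abs{\omega_j}$. Since $U_J$ is invertible, there are $c,C>0$ such that
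$$\nr{U\omega}\geq2c\lambda-C\max_{j\notin J}\abs{\omega_j}.$$
On the part where $\nr{U\omega}\geq c\lambda$ we conclude by \eqref{eq:q}. On the remaining part $\max_{j\notin J}\abs{\omega_j}\gtrsim\lambda$, and so $\abs{\omega_j}\gtrsim\lambda$ for all $j\in J$. There we integrate first in $\omega_J$, using the variable $\xi=U\omega$. The contribution is at most a constant times
$$\lambda^{-pd}(\log\lambda)^{n-d}\int_{\nr\xi\leq c\lambda}(1+\nr\xi)^{-a}\dd\xi\lesssim\lambda^{d(1-p)-a}(\log\lambda)^{n-d+1}\lesssim\lambda^{1-p-a}(\log\lambda)^n.\qedhere$$
\end{proof}

The difference between the two integrals in \eqref{eq:q} accounts for the half order between Theorems \ref{th:main} and \ref{th:all-weights}. To use the second one we need a classical fact going back to \citet{CZ}. A proof is included in Section \ref{app:cz} of the Appendix.

\begin{proposition}
\label{prop:cz}
For $r>0$, a function of $H^r(\Rsp^n)$ is $\Tay^r$ at almost every point.
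\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:global}]
By general position, $U$ satisfies the hypothesis of Proposition \ref{prop:average}(b). By \eqref{eq:decay} and the Cauchy--Schwarz inequality, we may apply it with $F=\abs{\hat\rho}$, $a=\beta/2$ and $p=1$. Using \eqref{eq:fourier} and summing over dyadic $\lambda$, we get for $r<\beta/2$
$$\int_{\SO(d)}\int(1+\nr\omega)^r\,\big|\widehat{\tilde m_{\rho,RU}}(\omega)\big|\,\dd\omega\,\dd R<\infty.$$
So for almost every $R$, the function $m_{\rho,RU}$ agrees almost everywhere on the fixed open set with a $\Class^r$ function. It is a distribution function, hence continuous from above, and the two therefore agree everywhere on this set.

If $\beta\leq d$, we take instead $F=\abs{\hat\rho}^2$, $a=\beta$ and $p=2$. This gives $\int\nr{\tilde m_{\rho,RU}}_{H^r}^2\dd R<\infty$ for $2r<\beta+1$, and Proposition \ref{prop:cz} applies. It remains to take a countable union of null sets, over the cells, the bounded sets and the exponents.
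\end{proof}

For $\alpha>\frac12$, the average decay of $\hat\rho$ is limited by the jump of the density across $\partial\X$. The proof of Theorem \ref{th:pointwise} gets around this by using that typical faces of the cells are transverse to $\partial\X$. The next proposition shows that the jump is harmless in the directions normal to such faces. It requires no smoothness of $\partial\X$, and is proven in Section \ref{app:boundary} of the Appendix.

\begin{proposition}
\label{prop:boundary}
Let $\rho$ and $s$ be as in Theorem \ref{th:pointwise}. Let $x_0\in\X$, and let $E\subset\Rsp^d$ be a linear subspace such that $x_0+E^\perp$ meets the interior of $\X$. Then there are a ball $B$ centered at $x_0$ and an open cone $\Gamma\supset E\setminus\{0\}$ such that
$$\int_\Gamma\nr\xi^{2s}\abs{\widehat{\chi\rho}(\xi)}^2\dd\xi<\infty\qquad\text{for all }\chi\in\Class_c^\infty(B).$$
\end{proposition}

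\begin{proof}[Proof of Theorem \ref{th:pointwise}]
Call a pair $(R,t)$ \emph{transverse} if, for every non-empty $J$, the point $t_J$ is not on the boundary in $\Rsp^J$ of the compact convex set $(RU_J)^\top\X$. For each $R$, this holds for almost every $t$.

Fix a transverse pair $(R_0,t^0)$ and a point $x\in\X$, and let $J=\{j:\sca x{R_0u_j}=t_j^0\}$. If $J$ is not empty, then $t_J^0$ is interior to $(R_0U_J)^\top\X$. Hence $U_J$ is injective, and by convexity $t_J^0$ is the image of an interior point of $\X$. Proposition \ref{prop:boundary} thus applies at $x$, with $E$ the range of $R_0U_J$, and provides a ball and a cone. If $J$ is empty, we take any ball centered at $x$. In both cases we shrink the ball so that the functions $\sca\cdot{R_0u_j}-t_j^0$, $j\notin J$, do not vanish on its closure.

Finitely many of these balls $B_l$ cover $\X$. Let $J_l$ and $\Gamma_l$ be the associated index sets and cones, and let $\chi_l\in\Class_c^\infty(B_l)$ sum to $1$ on $\X$. There is an open neighborhood $\mathcal O\times\mathcal T$ of $(R_0,t^0)$, with $\mathcal T$ bounded, on which two properties hold. First, each constraint $j\notin J_l$ keeps a fixed sign on $B_l$. Second, $RU_{J_l}\omega\in\Gamma_l$ for all $\omega\neq0$.

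By the first property, on $\mathcal O\times\mathcal T$ the function $m_{\rho,RU}(t)$ is a constant plus a sum of terms $m_{\chi_l\rho,RU_{J_l}}(t_{J_l})$ with $J_l\neq\emptyset$. By the second, we may estimate these terms using \eqref{eq:fourier} and Proposition \ref{prop:average}(a) with $F=1_{\Gamma_l}\abs{\widehat{\chi_l\rho}}^2$. As $2r-d-1=2s$, this gives
$$\int_{\mathcal O}\big\Vert\tilde m_{\chi_l\rho,RU_{J_l}}\big\Vert_{H^r}^2\dd R\lesssim1+\sum_{\lambda=2,4,8,\dots}\lambda^{2s}\int_{\lambda/C\leq\nr\xi\leq C\lambda}F<\infty.$$
By Proposition \ref{prop:cz}, for almost every $R\in\mathcal O$ the function $m_{\rho,RU}$ is $\Tay^r$ at almost every $t\in\mathcal T$. Countably many sets $\mathcal O\times\mathcal T$ cover all transverse pairs, and the theorem follows.
\end{proof}

\section{EXTREMAL SOURCES}
\label{sec:extremal}

A source as in Theorem \ref{th:tight} must be rough along almost every hyperplane. We build it from a random series of wavelet type. For $m\geq1$, fix $b\in\Class_c^\infty((0,1)^m)$ with $\int b=0$ and $v:=\int z\,b(z)\dd z\neq0$. Let $\xi_{k,n}$ be independent and uniform on $[-1,1]$, and set
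\begin{equation}
\label{eq:series}
g(z)=\sum_{k\geq1}k^{-2}2^{-k\alpha}\sum_{n\in\mathbb Z^m\cap[-2^k,2^k)^m}\xi_{k,n}\,b(2^kz-n).
\end{equation}
The $k$-th term has supremum $O(k^{-2}2^{-k\alpha})$ and Lipschitz constant $O(k^{-2}2^{k(1-\alpha)})$. So $g$ is bounded and $\alpha$-H\"older, with deterministic constants. It has mean zero and vanishes outside $(-1,1)^m$.

\begin{proposition}
\label{prop:random}
Let $\ell(z)=\sca uz-t$ with $\sca uv\neq0$, and suppose that $\ell$ vanishes at the center of a ball $B\subset(-1,1)^m$. Let $\sigma$ be smooth on $(0,\infty)$, with $\sigma(\tau)\sim C\tau^pe^{-c\tau}$ as $\tau\to\infty$ for some $C,c>0$ and $p\in\Rsp$. Let $F_\eps$ be deterministic bounded measurable functions such that
$$\sup_{B\cap\{\ell>0\}}\abs{F_\eps-\sigma(\ell/\eps)}\to0\qquad\text{as }\eps\to0,$$
and let $\phi$ be any deterministic function. Then almost surely $\phi(\eps)+\int F_\eps\,g$ has no expansion of order larger than $\alpha+\frac{m+1}2$.
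\end{proposition}

The exponent comes from square root cancellation. About $\eps^{1-m}$ bumps of width $\eps$ lie along the hyperplane, and each contributes about $\eps^{\alpha+m}$ with a random sign. The proof is in Section \ref{app:random} of the Appendix.

For Theorem \ref{th:tight}(i) we take $m=d$ and perturb the uniform density by $g$. For part (ii) we take $m=d-1$ and let $g$ depend only on the direction of $x$. A radial factor of mean zero then forces all bisecting hyperplanes through the origin. The resulting loss mirrors the fact that the spherical Radon transform gains $\frac{d-2}2$ derivatives instead of $\frac{d-1}2$ \citep{Str}.

\section{CONCLUSION}

For a typical target, the expansion of semi-discrete entropic transport is governed by $\alpha+\frac{d+1}2$ instead of $\alpha+1$, and this exponent is exact on the whole class of sources considered by \citet{Del}. For prescribed weights we have found the exact exponent when $\alpha\leq\frac12$. We have not determined it for $\alpha>\frac12$, where faces tangent to $\partial\X$ may play a role. It also remains open how the constants grow with $N$ for a random target, which matters for the complexity of $\eps$-scaling.

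\appendix
\section{SUPPLEMENTARY MATERIAL}

\subsection{Proofs of Theorems \ref{th:main}, \ref{th:all-weights}, \ref{th:singular} and Corollary \ref{cor:rough}}
\label{app:main}

The map $G$ is invariant under translation along $\one$. If it is $\Tay^r$ almost everywhere in $\Rsp^N$, it is therefore $\Tay^r$ at almost every point of $\one^\perp$. Moreover, when $G$ is locally Lipschitz it maps null subsets of $\one^\perp$ to null subsets of the hyperplane $\{\sum_i\mu_i=1\}$, which has the same dimension. Since $\mu=G(\psi^0)$, we obtain the following principle:
\begin{equation}
\label{eq:null}
\text{a property of almost every }\psi\in\one^\perp\text{ holds at }\psi^0\text{ for almost every }\mu.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Theorem \ref{th:pointwise} with $s=0$ and, if $\alpha>0$, along a sequence $s\uparrow\alpha$. Then use \eqref{eq:null} and Theorem \ref{th:transfer}(a).
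\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rough}]
The first two bounds are contained in Theorem \ref{th:main}. For the third, let $\varphi_l$ be a coordinate of $\varphi$, and set $g(\psi)=\int_{\Lag_i(\psi)}\varphi_l\,\dd\rho$. This function is bounded and continuous. By the last sentence of Theorem \ref{th:pointwise} and by \eqref{eq:null}, it is $\Tay^r$ at $\psi^0$ for almost every $R$ and $\mu$. Its polynomial $P$ is affine, because $r\leq2$, and $P(0)=g(\psi^0)$. We have $\nr{\psi^\eps-\psi^0}\lesssim\eps^r$ and $\Esp Z=0$. The estimate \eqref{eq:schwartz} below, applied to $g$, then gives
$$\int\varphi_l(x)\,\pi_x^\eps(\psi^\eps)_i\,\dd\rho(x)=\Esp\,g(\psi^\eps-\eps Z)=P(\psi^\eps-\psi^0)+O(\eps^r)=g(\psi^0)+O(\eps^r).$$
Multiply by $(Ry_i)_l$ and sum over $i$ and $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all-weights}]
Let $\bar\alpha=\min(\alpha,\frac12)$. The symmetric difference of $\X$ and $\X+z$ has volume $O(\nr z)$. So for $\nr z\leq1$,
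$$\nr{\rho(\cdot+z)-\rho}_{L^2}^2\lesssim\nr z^{2\alpha}+\nr z\lesssim\nr z^{2\bar\alpha}.$$
Applying Plancherel's theorem and averaging over $\nr z=1/\lambda$ gives $\int_{A_\lambda}\abs{\hat\rho}^2\lesssim\lambda^{-2\bar\alpha}$. This is \eqref{eq:decay} with $\beta=d+2\bar\alpha\leq2d$. By Theorem \ref{th:global}, for almost every $R$ the map $G=-\nabla\Kant^0$ is $\Class^r$ for all $r<\bar\alpha+\frac d2$. Theorem \ref{th:transfer}(a) then applies to every $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:singular}]
Let $\gamma_\lambda$ be the centered Gaussian density with covariance $\lambda^{-2}\mathrm{Id}$. The growth condition gives $\nr{\rho*\gamma_\lambda}_{L^\infty}\lesssim\lambda^{d-\beta}$. Hence
$$\int_{A_\lambda}\abs{\hat\rho}^2\lesssim\nr{\rho*\gamma_\lambda}_{L^2}^2\leq\nr{\rho*\gamma_\lambda}_{L^\infty}\lesssim\lambda^{d-\beta},$$
which is \eqref{eq:decay}. Since $\beta>2$, Theorem \ref{th:global} shows that for almost every $R$ the map $G$ is $\Class^1$, and is $\Tay^r$ almost everywhere for all $r<\frac{\beta+1}2$. By Sard's theorem for $\Class^1$ maps between spaces of equal dimension, almost every $\mu$ is a regular value of $G$ restricted to $\one^\perp$. For such $\mu$ and any solution $\psi^0$, the matrix $L=\nabla^2\Kant^0(\psi^0)$ is positive definite on $\one^\perp$. By convexity, $\psi^0$ is then unique. We conclude by \eqref{eq:null} and Theorem \ref{th:transfer}(a).
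\end{proof}

\subsection{Proof of Theorem \ref{th:transfer}}
\label{app:transfer}

\begin{proof}
All the quantities involved are smooth in $\eps>0$, so it suffices to consider small $\eps$. Put $\theta=\min(1,r-1)$ and $e(h)=G(\psi^0+h)-P(h)$. Continuity of $G$ gives $P(0)=\mu$. Uniqueness of $P$ and the identity $\sca\one G=1$ give $\sca\one P=1$.

\textbf{Rescaling.} By \eqref{eq:taylor}, $\int_{\nr z\leq2^k}\nr{e(\eps z)}\dd z\lesssim\eps^r2^{k(N+r)}$ for all $k\geq0$. Summing over dyadic shells, we get for any Schwartz function $\varphi$
\begin{equation}
\label{eq:schwartz}
\sup_{\nr w\leq1}\int\nr{e(\eps z)}\abs{\varphi(w-z)}\dd z\lesssim\eps^r.
\end{equation}
By \eqref{eq:gumbel} and $\Esp Z=0$, there are polynomials $Q$ and $Q_1$ such that
\begin{align}
G^\eps(\psi^0+\eps w)&=\mu+\eps Q(w,\eps)+\Err(w,\eps),\label{eq:G-rescaled}\\
S^\eps(\psi^0+\eps w)&=\tfrac{\pi^2}6\eps\tr L+\eps^2Q_1(w,\eps)+\Err_1(w,\eps).\label{eq:S-rescaled}
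\end{align}
Here $Q$ takes values in $\one^\perp$, $Q(w,0)=-Lw$, and
$$\Err=\int e(\eps z)\kappa(w-z)\dd z,\qquad\Err_1=\int\sca{w-z}{e(\eps z)}\kappa(w-z)\dd z.$$
Derivatives in $w$ fall on the kernel. So do derivatives in $\eps$, after the substitution $h=\eps z$:
$$\eps\,\partial_\eps\Err=\int e(\eps z)\big(\sca z{\nabla\kappa(w-z)}-N\kappa(w-z)\big)\dd z.$$
By \eqref{eq:schwartz}, uniformly in $\nr w\leq1$,
\begin{equation}
\label{eq:errors}
\Err,\quad\nabla_w\Err,\quad\eps\,\partial_\eps\Err,\quad\Err_1,\quad\nabla_w\Err_1\quad\text{are all }O(\eps^r).
\end{equation}

\textbf{The matrix $L$.} Differentiating \eqref{eq:G-rescaled} in $w$ gives, uniformly in $\nr w\leq1$,
\begin{equation}
\label{eq:hessian}
\nabla^2\Kant^\eps(\psi^0+\eps w)=L+O(\eps^\theta).
\end{equation}
So $L$ is symmetric and positive semi-definite, and $L\one=0$. Under Assumption \ref{as:source} we use Theorem 3.2 of \citet{Del}, which needs no continuity of the density. It states that if $\psi$ solves \eqref{eq:dual} for weights $\mu'\in\Sigma_N$ and $\eps>0$, then for all $v\in\Rsp^N$
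$$\Var_{\mu'}(v)\leq\Big(\frac{M_\rho}{m_\rho}e^{\operatorname{diam}(\X)\max_i\nr{y_i}}+\eps\Big)\sca v{\nabla^2\Kant^\eps(\psi)v}.$$
The vector $\psi^0$ solves \eqref{eq:dual} for the weights $\mu'=G^\eps(\psi^0)$, which tend to $\mu$. In the limit we get $\Var_\mu(v)\lesssim\sca v{Lv}$, so $L$ is positive definite on $\one^\perp$. We assume this property from now on.

\textbf{The potentials.} By the implicit function theorem, there is a curve $\bar w(\eps)\in\one^\perp$, analytic near $0$, with $\bar w(0)=0$ and $Q(\bar w(\eps),\eps)=0$. Set $\Phi=Q+\Err/\eps$ and $w^\eps=(\psi^\eps-\psi^0)/\eps$. The point $w^\eps$ minimizes on $\one^\perp$ the convex function
$$w\mapsto\eps^{-2}\big(\Kant^\eps(\psi^0+\eps w)+\eps\sca w\mu\big),$$
whose gradient is $-\Phi(\cdot,\eps)$. By \eqref{eq:hessian}, this function is strongly convex on the unit ball, uniformly for small $\eps$. Its gradient at $\bar w$ is $O(\eps^{r-1})$, which tends to $0$. Therefore
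\begin{equation}
\label{eq:w}
\nr{w^\eps-\bar w}\lesssim\eps^{r-1},\qquad\nr{w^\eps}\lesssim\eps^\theta.
\end{equation}
Next, differentiating $\Phi(w^\eps,\eps)=0$ and $Q(\bar w,\eps)=0$ gives
$$\nabla_w\Phi(w^\eps,\eps)\,\dot w^\eps=-\partial_\eps\Phi(w^\eps,\eps),\qquad\nabla_wQ(\bar w,\eps)\,\dot{\bar w}=-\partial_\eps Q(\bar w,\eps).$$
The two matrices have uniformly bounded inverses on $\one^\perp$. By \eqref{eq:errors} and \eqref{eq:w} they differ by $O(\eps^{r-1})$, and the right-hand sides differ by $O(\eps^{r-2})$. Since $\dot{\bar w}$ is bounded, $\Vert\dot w^\eps-\dot{\bar w}\Vert\lesssim\eps^{r-2}$. We have shown that
$$\psi^\eps-\psi^0=\eps\bar w+O(\eps^r),\qquad\dot\psi^\eps=\partial_\eps(\eps\bar w)+O(\eps^{r-1}).$$
The function $\eps\bar w(\eps)$ is analytic and $O(\eps^2)$. Its Taylor expansion gives the first two bounds required in (a).

\textbf{The cost.} By \eqref{eq:S-rescaled}, \eqref{eq:errors} and \eqref{eq:w},
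$$S^\eps(\psi^\eps)=\tfrac{\pi^2}6\eps\tr L+\eps^2Q_1(\bar w,\eps)+O(\eps^r).$$
Inserting this in \eqref{eq:cost} shows that $\Wass_{2,2\eps}^2-\Wass_2^2$ has an expansion of order $r+1$, with leading term $\frac{\pi^2}6\eps^2\tr L$. This completes the proof of (a).

\textbf{Proof of (b).} We have $\nabla_wQ=-L+O(\eps)$ on the unit ball. So \eqref{eq:errors} and \eqref{eq:w} give
$$0=\eps\big(Q(w^\eps,\eps)-Q(\bar w,\eps)\big)+\Err(w^\eps,\eps)=-L(\psi^\eps-\psi^0-\eps\bar w)+\Err(0,\eps)+O(\eps^{r+\theta}).$$
Since $\Err(0,\eps)$ differs from $G^\eps(\psi^0)$ by a polynomial, the first function in (b) has an expansion of order $r+\theta$. In the same way,
$$S^\eps(\psi^\eps)-S^\eps(\psi^0)=\eps^2\big(Q_1(\bar w,\eps)-Q_1(0,\eps)\big)+O(\eps^{r+\theta}).$$
The operation $\phi\mapsto\phi(\eps)-\eps^{-1}\int_0^\eps\phi$ preserves the order of an expansion. By \eqref{eq:cost} and \eqref{eq:theta}, the claim on the second function follows.
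\end{proof}

\subsection{Proof of Proposition \ref{prop:cz}}
\label{app:cz}

\begin{proof}
Let $g=\sum_{k\geq0}g_k$ be a Littlewood--Paley decomposition of $g\in H^r$, so that $\sum_k4^{kr}\nr{g_k}_{L^2}^2<\infty$. The Hardy--Littlewood maximal operator $M$ is bounded on $L^2$. Hence almost every $t$ satisfies $\sup_k2^{kr}Mg_k(t)<\infty$ and, if $r$ is an integer, $M(\nabla^rg)(t)<\infty$. Fix such a point.

Each $g_k$ equals its convolution with a fixed Schwartz function rescaled to width $2^{-k}$. It follows that for every $l\geq0$,
$$\Vert\nabla^lg_k(t+h)\Vert\lesssim2^{kl}Mg_k(t)\lesssim2^{k(l-r)}\qquad\text{when }\nr h\leq2^{-k}.$$
Let $P_k$ be the Taylor polynomial of $g_k$ at $t$ of degree $m=\lceil r\rceil-1$. Since $m<r$, the series $P=\sum_kP_k$ converges. Fix $\delta\in(0,1]$. We bound the mean of $\abs{g(t+h)-P(h)}$ over $\nr h\leq\delta$.

The terms with $2^k\delta>1$ contribute at most a constant times
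$$\sum_{2^k\delta>1}\Big(Mg_k(t)+\sum_{l\leq m}\delta^l2^{k(l-r)}\Big)\lesssim\delta^r.$$
If $r$ is not an integer, Taylor's formula bounds the contribution of the other terms by a constant times $\delta^{m+1}\sum_{2^k\delta\leq1}2^{k(m+1-r)}\lesssim\delta^r$. If $r$ is an integer, we use that $\sum_{2^k\delta\leq1}g_k$ is the convolution of $g$ with a Schwartz function rescaled to a width comparable to $\delta$. Its derivatives of order $r=m+1$ are thus $O(M(\nabla^rg)(t))$ on the ball, and Taylor's formula again gives $O(\delta^r)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:boundary}}
\label{app:boundary}

\begin{proof}
For $s=0$ the claim is Plancherel's theorem. So let $0<s<\alpha$. Extend $\rho|_\X$ to an $\alpha$-H\"older function on $\Rsp^d$, and let $f$ be its product with $\chi$. Then $\chi\rho=f1_\X$ and $\nr{f(\cdot-z)-f}_{L^2}\lesssim\nr z^\alpha$. If $x_0$ is interior to $\X$, we take $B\subset\X$, and $\chi\rho=f$ belongs to $H^s$.

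Suppose that $x_0\in\partial\X$. Choose orthonormal coordinates $x=(x',x_d)$ such that $e_d\in E^\perp$ points from $x_0$ to an interior point of $\X$. In a small ball $B$ around $x_0$, the set $\X$ coincides with the epigraph $\Omega$ of a convex function $g$. We may assume that $g$ is defined and $\Lambda$-Lipschitz on all of $\Rsp^{d-1}$, for some $\Lambda\geq1$. Thus $\chi\rho=f1_\Omega$. The open cone $\Gamma=\{\nr{\xi'}>2\Lambda\abs{\xi_d}\}$ contains $E\setminus\{0\}$, because $\xi_d=0$ on $E$.

Let $\varphi$ be a Schwartz function such that $\hat\varphi=1$ on $\Gamma\cap A_1$ and $\hat\varphi$ has compact support in $\{\nr{\xi'}>\Lambda\abs{\xi_d}\}$. Put $\varphi_\lambda=\lambda^d\varphi(\lambda\,\cdot)$ for $\lambda\geq1$. We have
$$\varphi_\lambda*(f1_\Omega)(x)=\int\varphi_\lambda(z)\big(f(x-z)-f(x)\big)1_\Omega(x-z)\dd z+f(x)\,\varphi_\lambda*1_\Omega(x).$$
By Minkowski's inequality, the first term has $L^2$ norm $O(\lambda^{-\alpha})$. We claim that the second has $L^2$ norm $O(\lambda^{-1})$.

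For $\nr p\leq\Lambda$, the function $\hat\varphi$ vanishes on the line spanned by $(p,-1)$. So $\varphi_\lambda$ has integral zero on every hyperplane normal to $(p,-1)$, and hence on every half-space bounded by such a hyperplane. If $g$ is differentiable at $x'$, let $H_{x'}\supset\Omega$ be the epigraph of its tangent plane at $x'$. Then
$$\varphi_\lambda*1_\Omega(x)=-\int\varphi_\lambda(z)\,1_{H_{x'}\setminus\Omega}(x-z)\,\dd z.$$
Integrating in $x_d$ gives
$$\int_\Rsp\abs{\varphi_\lambda*1_\Omega(x',x_d)}\dd x_d\leq\int\abs{\varphi_\lambda(z)}D(x',z')\,\dd z,$$
where $D(x',z')=g(x'-z')-g(x')+\sca{\nabla g(x')}{z'}\geq0$. Let $\eta\in\Class_c^\infty(\Rsp^{d-1})$ be non-negative and equal to $1$ on the projection of $B$. A translation and an integration by parts give
$$\int\eta(x')D(x',z')\dd x'=\int g(x')\big(\eta(x'+z')-\eta(x')-\sca{\nabla\eta(x')}{z'}\big)\dd x'.$$
This is $O(\nr{z'}^2)$ for $\nr{z'}\leq1$ by Taylor's formula. The same bound holds for $\nr{z'}>1$, since $D\leq2\Lambda\nr{z'}$. As $\varphi_\lambda*1_\Omega$ is bounded uniformly in $\lambda$, we get
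$$\nr{f\cdot(\varphi_\lambda*1_\Omega)}_{L^2}^2\lesssim\int\eta(x')\abs{\varphi_\lambda*1_\Omega(x)}\dd x\lesssim\int\abs{\varphi_\lambda(z)}\nr z^2\dd z\lesssim\lambda^{-2},$$
which proves the claim.

Since $\alpha\leq1$, Plancherel's theorem now gives $\int_{\Gamma\cap A_\lambda}\abs{\widehat{\chi\rho}}^2\lesssim\lambda^{-2\alpha}$. We multiply by $\lambda^{2s}$ and sum over dyadic $\lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:random}}
\label{app:random}

\begin{proof}
Let $r_*=\alpha+\frac{m+1}2$ and $X(\eps)=\phi(\eps)+\int F_\eps g$. It suffices to treat one fixed $r>r_*$. Choose an integer $M>r$ and define
$$\mathcal DX(\eps)=\sum_{j=0}^M(-1)^j\binom MjX\big((j+1)\eps\big).$$
This operator annihilates polynomials of degree less than $M$. So if $X$ has an expansion of order $r$, then $\mathcal DX(\eps)=O(\eps^r)$.

Uniformly on $B\cap\{\ell>0\}$, we have $\mathcal DF_\eps=\varsigma(\ell/\eps)+o(1)$, where
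$$\varsigma(\tau)=\sum_{j=0}^M(-1)^j\binom Mj\sigma\Big(\frac\tau{j+1}\Big).$$
As $\tau\to\infty$ the term $j=M$ dominates. So $\varsigma$ tends to zero without vanishing identically, and it is not constant. Let $I\subset(0,\infty)$ be a compact interval of positive length on which $\varsigma'$ does not vanish.

Set $\eps_k=H2^{-k}$, where $H$ is a large constant. Call $n\in\mathbb Z^m$ \emph{active} at level $k$ if the cube $2^{-k}(n+[0,1]^m)$ lies in $B$ and $\tau_n:=\ell(2^{-k}n)/\eps_k$ lies in $I$. If $H$ is large, then $\ell>0$ on every active cube. Uniformly over active $n$, as $k\to\infty$,
\begin{align*}
2^{km}\int\mathcal DF_{\eps_k}(z)\,b(2^kz-n)\dd z&=\int\varsigma\Big(\tau_n+\frac{\sca uz}H\Big)b(z)\dd z+o(1)\\
&=\frac{\varsigma'(\tau_n)\sca uv}H+O(H^{-2})+o(1).
\end{align*}
We fix $H$ so large that the right-hand side is bounded away from zero for large $k$, and that $\nr u/H$ is less than the length of $I$.

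Pick $j$ with $u_j\neq0$. Increasing $n_j$ by one changes $\tau_n$ by $u_j/H$. So for large $k$, every line of the grid $2^{-k}\mathbb Z^m$ in direction $e_j$ that passes within a small fixed distance of the center of $B$ contains a point $2^{-k}n$ with $n$ active. There are thus $\gtrsim2^{k(m-1)}$ active indices.

Condition on all the random variables of levels other than $k$. Then $\mathcal DX(\eps_k)$ is a constant plus $\sum_n\gamma_n\xi_{k,n}$, where the coefficients are deterministic and satisfy
$$\Big(\sum_n\gamma_n^2\Big)^{1/2}\gtrsim k^{-2}2^{-k\alpha}\,2^{-km}\,2^{k(m-1)/2}=k^{-2}2^{-kr_*}.$$
By \citet{Ball}, every hyperplane section of a unit cube has volume at most $\sqrt2$. Hence $\sum_n\gamma_n\xi_{k,n}$ has a density bounded by $(\sum_n\gamma_n^2)^{-1/2}$. For every fixed $C'$ we obtain
$$\mathbb P\big(\abs{\mathcal DX(\eps_k)}\leq C'\eps_k^r\big)\lesssim k^22^{-k(r-r_*)}\to0.$$
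The event that $\mathcal DX(\eps_k)=O(\eps_k^r)$ therefore has probability zero.
\end{proof}

\subsection{Tightness (Theorem \ref{th:tight})}
\label{app:tight}

\begin{proof}
Let $r_*>1$ be the threshold in (i) or (ii). It suffices to find a source such that, for the stated targets:
\begin{enumerate}
\item[(1)] $G$ is $\Tay^r$ at $\psi^0$ for all $r<r_*$;
\item[(2)] neither $G^\eps(\psi^0)$ nor $\Theta^\eps(\psi^0)$ has an expansion of order larger than $r_*$.
\end{enumerate}
Indeed, choose $r\in(1,r_*)$ with $r+\min(1,r-1)>r_*$, and apply Theorem \ref{th:transfer}(b). An expansion of $\psi^\eps$ of order larger than $r_*$ would give one for $G^\eps(\psi^0)$. An expansion of $\Wass_{2,\eps}^2$ of order larger than $r_*+1$ has constant term $\Wass_2^2$, and would give an expansion of $\Theta^\eps(\psi^0)$ of order larger than $r_*$. Both contradict (2).

We use the two profiles
$$\sigma_0(\tau)=\frac1{1+e^\tau},\qquad\sigma_1(\tau)=\frac{\abs\tau}{1+e^{\abs\tau}}.$$

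\textbf{Part (i).} Let $g$ be given by \eqref{eq:series} with $m=d$, and let $\rho=2^{-d}+cg$ on $\X$. For a small deterministic $c>0$, this is a probability density satisfying Assumption \ref{as:source}.

Fix $\Y$ with no three points aligned and with $\sca{y_i-y_j}v\neq0$ for all $i\neq j$. Almost every $\Y$ has these properties. Fix also $\psi\in\one^\perp$ such that every cell meets $\X$ in a set of positive volume. This condition does not depend on $g$, and $\psi^0$ satisfies it for all $\mu\in\Sigma_N$.

The points where three of the functions $f_i$ coincide lie in finitely many affine subspaces of codimension two. Take a segment in the interior of $\X$ that avoids these subspaces and joins the interiors of two cells. It contains a point $x_0$ at which $\max_kf_k$ is attained by exactly two indices $i$ and $j$. On a small ball $B$ around $x_0$, the other functions $f_k$ stay below this maximum by a fixed amount. Put $\ell=f_i-f_j$. Uniformly on $B\cap\{\ell>0\}$, we then have $\pi_x^\eps(\psi)_j=\sigma_0(\ell/\eps)+o(1)$, and the integrand of the last integral in \eqref{eq:theta} is $\sigma_1(\ell/\eps)+o(1)$. By Proposition \ref{prop:random}, almost surely neither $G^\eps_j(\psi)$ nor $\Theta^\eps(\psi)$ has an expansion of order larger than $r_*=\alpha+\frac{d+1}2$.

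By Fubini's theorem, we can fix a realization of $\rho$ for which this holds for every $N$ and almost every such pair $(\Y,\psi)$. For this $\rho$, Theorem \ref{th:pointwise} and Fubini's theorem show that for almost every $(\Y,\psi)$ the map $G$ is $\Tay^r$ at $\psi$ for all $r<r_*$. By \eqref{eq:null}, properties (1) and (2) hold for almost every $\Y$ and almost every $\mu$.

\textbf{Part (ii).} Let $g_1,\dots,g_d$ be independent copies of \eqref{eq:series} with $m=d-1$. Define a function $\gamma$ on $\partial\X$ as $g_l$ on the face $\{z_l=1\}$, identified with $[-1,1]^{d-1}$, and as zero on the other $d$ faces. It is $\alpha$-H\"older, because each $g_l$ vanishes on the boundary of its face. Let $\zeta(\tau)=\sin(4\pi\tau)1_{[1/2,1]}(\tau)$, which is Lipschitz and has integral zero. For $\tau\in(0,1]$ and $z\in\partial\X$, set
$$\rho(\tau z)=2^{-d}+c\,\tau^{1-d}\zeta(\tau)\gamma(z),$$
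with a small deterministic $c>0$. In these coordinates $\dd x=\tau^{d-1}\dd\tau\,\dd z$. So $\rho$ gives every cone with apex $0$ the same mass as the uniform distribution does. In particular $\rho$ is a probability density, and it satisfies Assumption \ref{as:source}. Moreover $\psi^0=0$ for $\mu=(\frac12,\frac12)$ and any $\Y=(y_1,y_2)$. With $u=y_1-y_2$,
$$G_2^\eps(0)=\int\sigma_0\big(\sca ux/\eps\big)\dd\rho(x),\qquad\Theta^\eps(0)=\int\sigma_1\big(\sca ux/\eps\big)\dd\rho(x).$$

For almost every $u$ there are indices $l,j$ with $\abs{u_l}<\abs{u_j}$. Let $\ell$ be the restriction of $\sca u\cdot$ to the face $\{z_l=1\}$. It vanishes at the point $e_l-(u_l/u_j)e_j$, which is interior to this face. For almost every $u$, its gradient is not orthogonal to $v$. Conditionally on the functions $g_k$ with $k\neq l$, the two integrals above have the form
$$\phi(\eps)+\int\tilde\sigma_p(\ell/\eps)\,g_l,\qquad\tilde\sigma_p(a)=c\int_{1/2}^1\sigma_p(\tau a)\zeta(\tau)\dd\tau,\qquad p\in\{0,1\},$$
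with $\phi$ deterministic. Since $\zeta(\tau)\sim4\pi(\tau-\frac12)$ as $\tau\downarrow\frac12$, we have $\tilde\sigma_p(a)\sim2^{2-p}\pi c\,a^{p-2}e^{-a/2}$ as $a\to\infty$. Proposition \ref{prop:random} with $m=d-1$ shows that (2) holds almost surely, with $r_*=\alpha+\frac d2$.

By Fubini's theorem, we can fix a realization of $\rho$ for which (2) holds for almost every $\Y$. For this $\rho$, Theorem \ref{th:all-weights} gives (1) for almost every $\Y$, because $\alpha\leq\frac12$.
\end{proof}

\end{document}
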